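# Sharp Degree Bounds for the Power Means of Eigenvalues in DCBM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Hou, Yao, Bai, Hu and Zheng estimate the number of communities in the degree corrected stochastic block model (DCBM) by comparing each adjacency eigenvalue with the mean absolute eigenvalue. We ask how far this mean, and the mean of any other power of the non-leading eigenvalues $l_i$, is determined by the degrees. Let $D_i$ be the total variance of the edges at node $i$, and let $\kappa_p$ be the $p$th absolute moment of the semicircle law. We prove that the closure of the asymptotic range of $\sum|l_i|^p/\sum D_i^{p/2}$ is $[0,\kappa_p]$ for $0<p<2$, $[\kappa_p,2]$ for $2<p<4$, and $[2,\kappa_p]$ for every real $p>4$. The value $\kappa_p$ is reached exactly when the noise joins only nodes of asymptotically equal degree. For $p>2$ these are the best constants in the free Khintchine inequality for variance profiles; the bound by $\kappa_p$ was known for even integers $p$. The main tool is a sharp inequality of Lieb–Thirring type for the Dyson equation. As an application, we correct the range of thresholds for which the estimator is consistent.

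**Keywords:** degree corrected block model, graph energy, Khintchine inequality, variance profile, sum rule, number of communities.

## 1. Introduction

Spectral methods for community detection separate a few leading eigenvalues of the adjacency matrix from the many that are produced by noise. This requires a scale for the noise. Liu et al. [16] take the scale from the spectrum itself. If $|l_1|\ge\dots\ge|l_n|$ are the ordered eigenvalues, they estimate the number of communities by

$$\hat K=\#\{i:|l_i|>C_n\bar l\},\qquad \bar l=\frac1n\sum_{i=1}^n|l_i|.\tag{1.1}$$

How does $\bar l$ depend on the degree heterogeneity that defines the DCBM? The second and fourth moments of the noise spectrum are asymptotically functions of the row sums $D_i$ of the variance matrix. The other absolute moments, including $\bar l$, also depend on which nodes are joined to which. In this paper we find how large that dependence can be, for every real exponent.

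The sum $n\bar l$ is called the energy of the graph. For homogeneous random graphs it is given by the semicircle law [18], and it has recently been studied as a measure of community detectability [6]. The energy of any graph is at most the sum of the square roots of its degrees [5]. For $p\ge2$, Latała, van Handel and Youssef [13] determine the Schatten $p$-norm of a Gaussian matrix with any variance profile, up to universal constants. When $p$ is an even integer, Buchholz [7] obtains the sharp constant $\kappa_p$ in the free Khintchine inequality, even for general matrix coefficients. That proof expands an integer power, and interpolation between even exponents loses a factor because $\log\kappa_p$ is strictly convex. For the scalar Khintchine inequality, the passage from even to real exponents was completed by Haagerup [9]. To our knowledge it has not been made for variance profiles.

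Our answer changes direction twice. Among profiles with given degrees, joining nodes of unequal degree lowers the $p$th moment for $p<2$, raises it for $2<p<4$, and lowers it again for all $p>4$.

For $p<6$ this follows from a variational principle on the imaginary axis, which is due to Ajanki, Erdős and Krüger [3]. Related results are the determinant formula of Mai and Speicher [17] and an inequality of Wan and Wu [20], in which the constant $\kappa_1=8/(3\pi)$ also arises from the Dyson equation. That argument stops at $p=6$, and the main work of this paper is the range $p>6$.

There we follow the route from a trace formula to sharp moment bounds that was found for Schrödinger operators by Lieb and Thirring [15] and Aizenman and Lieb [1]. Our trace formula is a one-step sum rule of the kind used for Jacobi matrices [10, 11]. We control its logarithmic term by a use of Jensen's inequality familiar from operators on trees [2]. This control is available only when each node is weighted by its degree. We remove the weights by deleting nodes continuously, each at a rate equal to its current degree.

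Section 2 describes the models, and Section 3 states the bounds. Section 4 treats the estimator (1.1), and Section 5 gives the extremal examples. The proofs are in the Appendix.

*Notations.* The norm $\|\cdot\|$ is the spectral norm. Products, powers and functions of vectors are taken entrywise, and $c,C$ are positive constants. The semicircle law $\mu_{sc}$ has density $(2\pi)^{-1}\sqrt{4-x^2}$ on $[-2,2]$, and

$$\kappa_p=\int|x|^p\,d\mu_{sc}=\frac{2^p\,\Gamma((p+1)/2)}{\sqrt\pi\,\Gamma(p/2+2)}.$$

## 2. Models

### 2.1. The DCBM and a more general model

In the DCBM, node $i$ has a label $g(i)\in\{1,\dots,K\}$ and a degree parameter $\theta(i)$. The entries of the adjacency matrix $A$ above the diagonal are independent Bernoulli variables with means $\Omega_{ij}=\theta(i)\theta(j)P_{g(i)g(j)}$. The general model of [16] allows real entries with these means. We need only the following properties.

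**Assumption 1.** The matrix $A$ is real and symmetric, with nonrandom diagonal and independent entries above it.

Write $B=(b_{ij})=A-\mathbb EA$ and

$$v_{ij}=\mathbb Eb_{ij}^2,\qquad D_i=\sum_jv_{ij},\qquad \sigma^2=\frac1n\sum_iD_i>0.$$

We call $D_i$ the degree of node $i$. In a sparse Bernoulli model it is asymptotic to the expected number of neighbors.

**Assumption 2.** We have $\max v_{ij}\le C\sigma^2/n$, $\max\mathbb Eb_{ij}^4=o(\sigma^4/n)$ and $\|B\|=O_P(\sigma)$.

**Assumption 3.** There is a symmetric matrix $\Omega$ of rank $K=o(n)$ with $\|\mathbb EA-\Omega\|=o(\sigma)$.

**Remark 2.1.** By [12], Assumption 2 holds if the fourth moments are bounded and $\sigma^2\ge cn$. So the models of [16] are covered when $\theta$ is bounded and the average edge variance stays away from zero. By [14], Bernoulli models with edge probabilities at most $C\sigma^2/n$ and $\sigma^2\ge c\log n$ are also covered.

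### 2.2. Variance profiles

A *profile* is a pair $(w,S)$, where $w\in(0,\infty)^n$ and $S$ is a matrix with nonnegative entries such that $w_iS_{ij}=w_jS_{ji}$. Put $\langle f\rangle=\sum_iw_if_i$ and $d=S\mathbf 1$, and let

$$\mathcal E(f,h)=\langle dfh\rangle-\langle f\,Sh\rangle=\frac12\sum_{i,j}w_iS_{ij}(f_i-f_j)(h_i-h_j).$$

The profile of the network is $w_i=1/n$, $S_{ij}=v_{ij}/\sigma^2$.

We use the following facts; see [3] and [4, Proposition 2.1]. For $\operatorname{Im}z>0$, the Dyson equation

$$1/G_i=z-(SG)_i\tag{2.1}$$

has a unique solution with all $\operatorname{Im}G_i<0$. It has the form $G_i(z)=\int(z-x)^{-1}\mu_i(dx)$, where $\mu_i$ is a probability measure supported in $\{|x|\le2\max_j\sqrt{d_j}\}$. By uniqueness, $\mu_i$ is symmetric. We write

$$\mu=\sum_iw_i\mu_i,\qquad M_p=\int|x|^p\,d\mu .$$

Expanding (2.1) at infinity shows that the vectors $a_k=(\int x^{2k}d\mu_i)_i$ satisfy

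$$a_0=\mathbf 1,\qquad a_{k+1}=\sum_{j=0}^ka_j\,Sa_{k-j}.\tag{2.2}$$

In particular $a_1=d$, $a_2=d^2+Sd$, and

$$M_2=\langle d\rangle,\qquad M_4=2\langle d^2\rangle,\qquad M_6=5\langle d^3\rangle-3\mathcal E(d,d).\tag{2.3}$$

The *decoupled* profile $(w,\operatorname{diag}d)$ has the same degrees. Its measure $\tilde\mu$ is a mixture of semicircle laws with variances $d_i$, so $\int|x|^pd\tilde\mu=\kappa_p\langle d^{p/2}\rangle$.

## 3. Sharp bounds for the power means of eigenvalues

The first lemma reduces the problem to profiles. It is a form of the classical global law [8].

**Lemma 3.1.** *Under Assumptions 1–3, let $\mu^{(n)}$ be the measure of the profile of the network. For every continuous $f$,*

$$\frac1n\sum_{i>K}f(l_i/\sigma)-\int f\,d\mu^{(n)}\to0\quad\text{in probability}.$$

**Theorem 3.1 (Best constants).** *Every profile satisfies*

$$\begin{aligned}
M_p&\le\kappa_p\langle d^{p/2}\rangle, &&0<p\le2,\\
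\kappa_p\langle d^{p/2}\rangle\le M_p&\le2\langle d^{p/2}\rangle, &&2<p\le4,\\
2\langle d^{p/2}\rangle\le M_p&\le\kappa_p\langle d^{p/2}\rangle, &&4\le p<\infty .
\end{aligned}$$

*Moreover, fix $p\ne2,4$ and consider a sequence of profiles with $\langle\mathbf 1\rangle=1$ and uniformly bounded degrees. Then $M_p-\kappa_p\langle d^{p/2}\rangle\to0$ if and only if $\mathcal E(d,d)\to0$.*

For a single profile and $p\ne2,4$, equality with $\kappa_p$ therefore holds exactly when $S_{ij}>0$ implies $d_i=d_j$.

**Corollary 3.1.** *Suppose that Assumptions 1–3 hold, and fix $p\ne2,4$. Let $I_p=[0,\kappa_p]$ if $p<2$, and let $I_p$ be the closed interval with endpoints $2$ and $\kappa_p$ if $p>2$. Put*

$$R_p=\frac{\sum_{i>K}|l_i|^p}{\sum_iD_i^{p/2}}.$$

1. *The distance from $R_p$ to $I_p$ tends to zero in probability.*
2. *$R_p\to\kappa_p$ in probability if and only if $\sum_{i,j}v_{ij}(D_i-D_j)^2=o(n\sigma^6)$.*
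3. *Every interior point of $I_p$ is the limit of $R_p$ in some stochastic block model with two communities. In particular, no constant in Theorem 3.1 can be improved.*

The range $p>6$ comes from a stronger inequality that holds at each scale separately. Define the even convex function

$$\phi(x)=\int_0^{|x|}s^4\sqrt{(s^2-4)_+}\,ds,$$

and let $\Psi(t)=\int\phi(\sqrt t\,x)\,\mu_{sc}(dx)$.

**Theorem 3.2 (Lieb–Thirring inequality for profiles).** *Every profile satisfies*

$$\int\phi\,d\mu\le\langle\Psi(d)\rangle,$$

*with equality for decoupled profiles. Here $\Psi=0$ on $[0,1]$, and*

$$\Psi(t)=\frac56t^3-t^2-t+\frac{11}3-2\log t-\frac5{2t},\qquad t\ge1.\tag{3.1}$$

**Remark 3.1.** Rescaling and Markov's inequality give

$$\mu(|x|>T)\le\frac{\langle\Psi(d/\tau)\rangle}{\phi(T/\sqrt\tau)},\qquad 0<\tau<T^2/4.$$

This bounds the proportion of noise eigenvalues above a threshold using only the nodes of degree greater than $\tau$.

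**Remark 3.2.** Both theorems concern independent entries. We do not prove their analogues for general matrix coefficients, where our deletion argument does not apply.

## 4. The determination of K

We now return to (1.1), in the dense setting of [16]. Let $N_1=n^{-1}\sum_i\sqrt{D_i}$, so that $N_1\le\sigma$.

**Theorem 4.1.** *Suppose that Assumptions 1–3 hold, $K\ge1$ is fixed, $\sigma^2\asymp n$, and the nonzero eigenvalues of $\Omega$ have absolute values of order $n$.*

1. *With probability tending to one, $c\sqrt n\le\bar l\le\big(\frac8{3\pi}+o(1)\big)N_1$.*
2. *If $C_n\to\infty$ and $C_n/\sqrt n\to0$, then $\mathbb P(\hat K=K)\to1$.*
3. *If $C_n/\sqrt n\to\infty$, then $\mathbb P(\hat K=0)\to1$.*
4. *If $C_n\le(1-\varepsilon)\frac{3\pi}4\,\sigma/N_1$ for a fixed $\varepsilon\in(0,1)$, then $\hat K\to\infty$ in probability.*

**Remark 4.1.** The consistency argument in [16] uses $\bar l=O(1)$ and arrives at the range $\sqrt n\ll C_n\ll n$. By parts 1–3, this range should be replaced by $1\ll C_n\ll\sqrt n$. The simulations there use $C_n=0.03n^{3/4}$ with $400\le n\le2000$. These thresholds lie between $2.6$ and $9$, so their success does not conflict with part 3.

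## 5. Examples

**Example 1.** Take a block model with a fixed diagonal matrix $P$, with $0<P_{kk}<1$ and communities of size proportional to $n$. Noise joins only nodes of equal degree, so $R_p\to\kappa_p$ for every $p$, however different the degrees of the communities are.

**Example 2.** Take two communities with sizes satisfying $n_1/n_2\to y\in(0,1]$, and let $P_{11}=P_{22}=0$ and $P_{12}=1/2$. The degrees are $n_2/4$ in the first community and $n_1/4$ in the second. The nonzero eigenvalues of $B$ are plus and minus the singular values of an $n_1\times n_2$ matrix with centered i.i.d. entries. If $\nu_y$ is the Marchenko–Pastur law with ratio $y$ and mean one, then

$$R_p\to\frac{2\int\lambda^{p/2}\,\nu_y(d\lambda)}{1+y^{p/2-1}}\quad\text{in probability}.\tag{5.1}$$

The limit is continuous in $y$ and equals $\kappa_p$ at $y=1$. As $y\downarrow0$, it tends to $2$ if $p>2$ and to $0$ if $p<2$.

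*Table 1. The infimum and supremum of the limits of $R_p$.*

| $p$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| infimum | $0$ | $1$ | $\frac{64}{15\pi}$ | $2$ | $2$ | $2$ | $2$ |
| supremum | $\frac8{3\pi}$ | $1$ | $2$ | $2$ | $\frac{1024}{105\pi}$ | $5$ | $\frac{8192}{315\pi}$ |

## Appendix: Proofs

We first fix some notation. Let $R\ge2$ be such that all the $\mu_i$ under consideration are supported in $[-R,R]$. If $F$ is analytic off $[-R,R]$ and $F(\bar z)=\overline{F(z)}$, collapsing a large contour gives

$$\frac1{2\pi\mathrm i}\oint F\,dz=-\frac1\pi\lim_{\eta\downarrow0}\int_{-R-1}^{R+1}\operatorname{Im}F(x+\mathrm i\eta)\,dx.\tag{A.1}$$

The principal logarithm $\log(zG_i(z))$ is such a function. The phase

$$\omega_i(x)=-\lim_{\eta\downarrow0}\arg G_i(x+\mathrm i\eta)\in[0,\pi]$$

exists for almost every $x$, vanishes for $x>R$, and satisfies $\omega_i(-x)=\pi-\omega_i(x)$. For an even $C^1$ function $f$, define

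$$\xi_i(f)=\frac2\pi\int_0^\infty f'(x)\,\omega_i(x)\,dx .$$

If $f$ is an even polynomial, (A.1) gives

$$\xi_i(f)=\frac1{2\pi\mathrm i}\oint f'(z)\log(zG_i(z))\,dz.\tag{A.2}$$

The next lemma describes the effect of deleting nodes at rates $r_i$ while adding diagonal variance at rates $\rho_i$.

**Lemma A.1.** *Let $(w(t),S(t))$, $t_0\le t\le t_1$, be a Lipschitz family of profiles with measures $\mu_t$. Suppose that, for almost every $t$,*

$$\dot w_i=-r_iw_i,\qquad \dot S_{ij}=-S_{ij}r_j+\rho_i\delta_{ij},$$

*where $r$ and $\rho$ are bounded and $\rho\ge0$. Then*

$$\int\phi\,d\mu_{t_0}-\int\phi\,d\mu_{t_1}\le\int_{t_0}^{t_1}\langle r\,\xi(\phi)\rangle\,dt,$$

*where the integrand refers to the profile at time $t$. Equality holds if $\rho=0$.*

*Proof.* For large $|z|$, the solution $G$ is smooth in $z$ and $S$, and

$$U(z):=\int\log(1-x/z)\,d\mu=\langle zG-1-\log(zG)\rangle-\frac12\sum_{i,j}w_iS_{ij}G_iG_j .$$

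Indeed, by (2.1) the right side is stationary in $G$. Hence both sides have $z$-derivative $\langle G-1/z\rangle$, and both vanish at infinity.

The time derivative of $w_iS_{ij}$ is $-(r_i+r_j)w_iS_{ij}+w_i\rho_i\delta_{ij}$. Using stationarity again, together with $zG-1=G\,SG$, we get

$$\dot U=\langle r\log(zG)\rangle-\tfrac12\langle\rho\,G^2\rangle .$$

For an even polynomial $f$ with $f(0)=0$, we have $\int f\,d\mu=-\frac1{2\pi\mathrm i}\oint f'U\,dz$. By (A.2),

$$\frac d{dt}\int f\,d\mu=-\langle r\,\xi(f)\rangle+\frac12\sum_iw_i\rho_i\iint\frac{f'(x)-f'(y)}{x-y}\,\mu_i(dx)\mu_i(dy).$$

The last sum is nonnegative if $f$ is convex on $[-R,R]$. The Bernstein polynomials of $\phi$ on this interval are even and convex, and they converge to $\phi$ in $C^1$. Subtract their values at zero, integrate in $t$, and pass to the limit using $0\le\omega_i\le\pi$. ∎

**Lemma A.2 (Sum rule).** *Define the vectors*

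$$c_1=d,\qquad c_2=Sd+\tfrac12d^2,\qquad c_3=S(d^2)+S(Sd)+d\,Sd+\tfrac13d^3 .$$

*For every $i$,*

$$\xi_i(\phi)=(c_3-2c_2-2c_1)_i+\frac53+\lim_{\eta\downarrow0}\int x^4\log|G_i(x+\mathrm i\eta)|^2\,\mu_{sc}(dx).$$

*Proof.* By (2.1) and (2.2),

$$\log(zG)=-\log(1-SG/z)=c_1z^{-2}+c_2z^{-4}+c_3z^{-6}+O(z^{-8}).$$

For $G_{sc}(z)=(z-\sqrt{z^2-4})/2$, the corresponding coefficients are $1$, $3/2$ and $10/3$. Let

$$h(z)=z^4\sqrt{z^2-4}=z^5-2z^3-2z+O(z^{-1}),$$

and put $\ell=\log(zG_i)-\log(zG_{sc})$. For $F=h\ell$, the left side of (A.1) is $(c_3-2c_2-2c_1)_i+5/3$.

We have $|G_i|\le1/\eta$ and $|1/G_i|\le|z|+d_i/\eta$. So $\ell(x+\mathrm i\eta)=O(\log(1/\eta))$ uniformly for $|x|\le R+1$. Since $h(x+\mathrm i\eta)-h(x+\mathrm i0)=O(\sqrt\eta)$, we may replace $h$ by its boundary value on the right side of (A.1).

On $|x|>2$, that value is $\phi'(x)$, and $\operatorname{Im}\ell$ converges boundedly almost everywhere to $-\operatorname{sgn}(x)\,\omega_i(|x|)$. This region contributes $\xi_i(\phi)$.

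On $|x|<2$, the boundary value is $\mathrm ix^4\sqrt{4-x^2}$, and $|G_{sc}|\to1$ uniformly. This region contributes

$$-\int x^4\log|G_i(x+\mathrm i\eta)|^2\,\mu_{sc}(dx)+o(1).$$

Hence the limit exists and has the stated value. ∎

**Lemma A.3.** *Formula (3.1) holds. Moreover, every profile with all $d_i\ge1$ satisfies*

$$\langle d\,\xi(\phi)\rangle\le\langle d\,\Psi(d)\rangle+\langle\Psi'(d)\,Sd\rangle-\mathcal E(d,d).\tag{A.3}$$

*Proof.* Consider first the profile with $n=1$ and $w=S=t\ge1$. Here $\int\phi\,d\mu=t\Psi(t)$, and $|G|^2\to1/t$ uniformly on $[-2,2]$. Lemma A.1, with $r=-1/t$ and $\rho=0$, and Lemma A.2 give

$$(t\Psi(t))'=\frac{10}3t^3-3t^2-2t+\frac53-2\log t.\tag{A.4}$$

Since $\phi$ vanishes on $[-2,2]$, the function $\Psi$ vanishes on $[0,1]$. Integrating (A.4) gives (3.1). In particular,

$$\Psi'(t)=\frac52t^2-2t-1-\frac2t+\frac5{2t^2}\quad(t\ge1),\qquad\Psi'(1)=0 .$$

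Now take any profile with $d\ge1$, and put $\beta=-\operatorname{Im}G(x+\mathrm i\eta)>0$. The imaginary part of (2.1) reads $\beta_i=|G_i|^2(\eta+(S\beta)_i)$. By Jensen's inequality,

$$\log(d_i|G_i|^2)\le\log\beta_i-\log\frac{(S\beta)_i}{d_i}\le\log\beta_i-\frac{(S\log\beta)_i}{d_i}.$$

Since $\langle Sf\rangle=\langle df\rangle$ for every $f$, it follows that $\langle d\log(d|G|^2)\rangle\le0$. Lemma A.2 and $\kappa_4=2$ then give

$$\langle d\,\xi(\phi)\rangle\le\big\langle d\,\big(c_3-2c_2-2c_1+\tfrac53-2\log d\big)\big\rangle .$$

We have $\langle dc_2\rangle=\frac32\langle d^3\rangle-\mathcal E(d,d)$. The symmetry of the profile and the Cauchy–Schwarz bound $(Sd)^2\le d\,S(d^2)$ give

$$\langle dc_3\rangle=2\langle d\,S(d^2)\rangle+\langle(Sd)^2\rangle+\tfrac13\langle d^4\rangle\le\tfrac{10}3\langle d^4\rangle-3\mathcal E(d,d^2).$$

Comparing with (A.4), we obtain

$$\begin{aligned}
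\langle d\,\xi(\phi)\rangle&\le\langle d\Psi(d)\rangle+\langle d^2\Psi'(d)\rangle-\mathcal E(d,3d^2-2d)\\
&=\langle d\Psi(d)\rangle+\langle\Psi'(d)\,Sd\rangle-\mathcal E(d,\chi(d)),
\end{aligned}$$

where $\chi(t)=3t^2-2t-\Psi'(t)$. Its derivative is $\chi'(t)=t-2t^{-2}+5t^{-3}$, which is at least $t$ on $[1,5/2]$ and exceeds $2$ for $t>5/2$. Thus $\chi'\ge1$ on $[1,\infty)$, and $\mathcal E(d,\chi(d))\ge\mathcal E(d,d)$. ∎

**Proof of Theorem 3.2.** Denote the given profile by $(w^\circ,S^\circ)$, its degrees by $d^\circ$ and its measure by $\mu^\circ$. Let $y(t)$ solve

$$\dot y_i=-y_i\max\{1,(S^\circ y)_i\},\qquad y_i(0)=1.$$

With $\Lambda_0=\max\{1,\max_i d_i^\circ\}$, we have $e^{-\Lambda_0t}\le y_i(t)\le e^{-t}$. Define profiles by

$$w_i(t)=w_i^\circ y_i,\qquad S_{ij}(t)=S^\circ_{ij}y_j+s_i\delta_{ij},\qquad s_i=\big(1-(S^\circ y)_i\big)_+ .$$

Their degrees are $d_i(t)=\max\{1,(S^\circ y)_i\}\in[1,\Lambda_0]$.

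This family satisfies the equations of Lemma A.1 with $r=d$ and $\rho_i=\dot s_i+s_id_i$. Each $s_i$ is nondecreasing, so $\rho\ge0$. Also $\rho_i=0$ whenever $d_i>1$, so $\rho_i\Psi'(d_i)=0$ in all cases. Since $\dot d=-Sd+\rho$, for almost every $t$ we have

$$-\frac d{dt}\langle\Psi(d)\rangle=\langle d\Psi(d)\rangle+\langle\Psi'(d)\,Sd\rangle .$$

Insert this in (A.3), apply Lemma A.1 on $[0,T]$, and let $T\to\infty$. The terms at time $T$ tend to zero, because the weights do and the degrees stay bounded. Since $\Psi(d_i(0))=\Psi(d^\circ_i)$, we get

$$\int\phi\,d\mu_0\le\sum_iw_i^\circ\Psi(d_i^\circ)-\int_0^\infty\mathcal E_t(d(t),d(t))\,dt,\tag{A.5}$$

where $\mathcal E_t$ is the form of the profile at time $t$.

Finally, apply Lemma A.1 to the path $(w^\circ,S^\circ+u\operatorname{diag}s(0))$, $0\le u\le1$, for which $r=0$. It gives $\int\phi\,d\mu^\circ\le\int\phi\,d\mu_0$. So (A.5) holds with $\mu^\circ$ in place of $\mu_0$, and the theorem follows. ∎

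**Lemma A.4.** *For $\eta>0$, let $\tilde u_i=2/(\eta+\sqrt{\eta^2+4d_i})$. Then*

$$\int\log(1+x^2/\eta^2)\,d(\tilde\mu-\mu)\ge\mathcal E(\tilde u,\tilde u).$$

*Proof.* Write $G(\mathrm i\eta)=-\mathrm iu$. Then $u>0$ and $1/u=\eta+Su$. Hence $u$ is a critical point of

$$H_\eta(f)=\langle\eta f-1-\log(\eta f)\rangle+\tfrac12\langle f\,Sf\rangle,\qquad f\in(0,\infty)^n.$$

This functional is convex in $\log f$, so $u$ minimizes it. Both $H_\eta(u)$ and $\frac12\int\log(1+x^2/\eta^2)\,d\mu$ have $\eta$-derivative $\langle u-1/\eta\rangle$ and vanish at infinity. They are therefore equal.

For the decoupled profile, the functional is $H_\eta(f)+\frac12\mathcal E(f,f)$ and the minimizer is $\tilde u$. The claim now follows from $H_\eta(\tilde u)\ge H_\eta(u)$. ∎

**Proof of Theorem 3.1.**

*Step 1: the constant $\kappa_p$ for $p\le6$.* The cases $p=2,4,6$ follow from (2.3). Let $2k<p<2k+2$ with $k\in\{0,1,2\}$, and put $\psi_k(a)=\int_0^as^k(1+s)^{-1}ds$. By scaling,

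$$\int_0^\infty\psi_k(x^2/\eta^2)\,\eta^{p-1}d\eta=\gamma_p|x|^p,\qquad0<\gamma_p<\infty .$$

The function $\psi_k(a)$ differs from $(-1)^k\log(1+a)$ by a polynomial of degree at most $k$. The measures $\mu$ and $\tilde\mu$ have the same moments of orders $0$, $2$ and $4$. So Lemma A.4 gives

$$(-1)^k\gamma_p\big(\kappa_p\langle d^{p/2}\rangle-M_p\big)\ge\int_0^\infty\mathcal E(\tilde u,\tilde u)\,\eta^{p-1}d\eta\ge0.\tag{A.6}$$

*Step 2: the constant $\kappa_p$ for $p>6$.* The function $\phi$ vanishes on $[-2,2]$ and grows like $x^6$. Hence

$$\int_0^\infty\phi(x/\sqrt\tau)\,\tau^{p/2-1}d\tau=\gamma'_p|x|^p,\qquad0<\gamma'_p<\infty .$$

Theorem 3.2, applied to $(w,S/\tau)$, says that

$$\Delta(\tau):=\int\phi(x/\sqrt\tau)\,d(\tilde\mu-\mu)\ge0.$$

Therefore

$$\gamma'_p\big(\kappa_p\langle d^{p/2}\rangle-M_p\big)=\int_0^\infty\Delta(\tau)\,\tau^{p/2-1}d\tau\ge0.\tag{A.7}$$

*Step 3: the constant $2$.* Multiply $zG_i-1=G_i(SG)_i$ by a polynomial $f$ and integrate over a large contour. This gives

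$$\int xf(x)\,\mu_i(dx)=\sum_jS_{ij}\iint\frac{f(x)-f(y)}{x-y}\,\mu_i(dx)\mu_j(dy).$$

By approximation, the identity holds for all $f\in C^1$. Take $f(x)=x|x|^{p-2}$ with $p=2q>2$, and average the kernel over the sign of $y$. With $a=x^2$ and $b=y^2$, the result is

$$\frac{a^q-b^q}{a-b}=a^{q-1}+b^{q-1}+ab\,\frac{a^{q-2}-b^{q-2}}{a-b},$$

extended by continuity. For $p\ge4$ the last term is nonnegative, so Jensen's inequality yields

$$M_p\ge2\sum_iw_id_i\int|x|^{p-2}\,d\mu_i\ge2\langle d^{p/2}\rangle .$$

For $2<p\le4$, both inequalities are reversed.

*Step 4: asymptotic equality.* Assume $\langle\mathbf 1\rangle=1$ and $d\le\Lambda$.

Suppose that $\mathcal E(d,d)\to0$. For each $j$, the Cauchy–Schwarz inequality gives $\langle|S(d^j)-d^{j+1}|\rangle\le C\mathcal E(d,d)^{1/2}\to0$. Since $\langle|Sf|\rangle\le\Lambda\langle|f|\rangle$, induction in (2.2) gives $\langle|a_k-\kappa_{2k}d^k|\rangle\to0$ for every $k$. Polynomial approximation then shows that $M_p-\kappa_p\langle d^{p/2}\rangle\to0$.

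Conversely, suppose that $\mathcal E(d,d)\ge\varepsilon$. We bound $|M_p-\kappa_p\langle d^{p/2}\rangle|$ below by a positive number depending only on $p$, $\Lambda$ and $\varepsilon$. For $p=6$, use (2.3). For $p<6$, use (A.6) and the bound $|\tilde u_i-\tilde u_j|\ge c(\Lambda)|d_i-d_j|$, valid for $1\le\eta\le2$.

For $p>6$, let $\tau\le\tau_0=\min\{\Lambda,\sqrt{\varepsilon/(8\Lambda)}\}$, and run the flow in the proof of Theorem 3.2 from $(w,S/\tau)$. For $t\le(\tau/\Lambda)^2$ we have

$$y_i\ge e^{-\tau/\Lambda}\ge\max\{e^{-1},1-\tau/\Lambda\}.$$

So $\tau d_i(t)=\max\{\tau,(Sy)_i\}$ differs from $d_i$ by at most $\tau$. Since $\mathcal E(f,f)\le2\Lambda\max_if_i^2$, the triangle inequality gives

$$\mathcal E_t(d(t),d(t))\ge\frac{\mathcal E(\tau d(t),\tau d(t))}{e^2\tau^3}\ge\frac{(\sqrt\varepsilon-\tau\sqrt{2\Lambda})^2}{e^2\tau^3}\ge\frac{\varepsilon}{4e^2\tau^3}.$$

By (A.5), $\Delta(\tau)\ge\varepsilon/(4e^2\Lambda^2\tau)$ for $\tau\le\tau_0$. Inserting this in (A.7) finishes the proof. ∎

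**Proof of Lemma 3.1.** Put $W=B/\sigma$ and $Q=(z-W)^{-1}$, with $\eta=\operatorname{Im}z$ fixed. Let $Q^{(i)}$ be the resolvent with row and column $i$ removed. The Schur complement formula reads

$$1/Q_{ii}=z-\sum_{j,k\ne i}W_{ij}Q^{(i)}_{jk}W_{ki}.$$

Given $Q^{(i)}$, the sum has mean $\sum_{j\ne i}S_{ij}Q^{(i)}_{jj}$. Its variance is at most $\eta^{-2}(\sum_j\mathbb EW_{ij}^4+C/n)=o(1)$. Moreover,

$$\sum_{j\ne i}|Q_{jj}-Q^{(i)}_{jj}|=\sum_{j\ne i}\frac{|Q_{ij}|^2}{|Q_{ii}|}\le\frac1\eta .$$

Hence $1/Q_{ii}=z-\sum_jS_{ij}Q_{jj}+\epsilon_i$, where $\max_i\mathbb E|\epsilon_i|\to0$. Subtracting (2.1) gives

$$Q_{ii}-G_i=Q_{ii}G_i\Big(\sum_jS_{ij}(Q_{jj}-G_j)-\epsilon_i\Big).$$

The degrees are at most $C$ and $|Q_{ii}G_i|\le\eta^{-2}$. So $\max_i\mathbb E|Q_{ii}-G_i|\to0$ whenever $\eta^2>2C$.

Along any subsequence on which $\mu^{(n)}$ converges, the empirical spectral law of $W$ therefore has the same weak limit in probability. By Assumption 3, the rank inequality and Weyl's inequality, so does that of $A/\sigma$. Removing $K=o(n)$ eigenvalues does not change the limit. Finally,

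$$|l_{K+1}|\le\|A-\Omega\|=O_P(\sigma),\tag{A.8}$$

which extends the convergence from bounded to arbitrary continuous $f$. ∎

**Proof of Corollary 3.1.** The profile of the network has $d_i=D_i/\sigma^2\le C$ and $\langle d\rangle=1$. So $\langle d^{p/2}\rangle$ is bounded above and away from zero, and Lemma 3.1 gives $R_p=M_p/\langle d^{p/2}\rangle+o_P(1)$. Parts 1 and 2 follow from Theorem 3.1. Part 3 follows from (5.1) and the intermediate value theorem. ∎

**Proof of Theorem 4.1.** By Weyl's inequality, $|l_1|,\dots,|l_K|$ are of order $n$ with probability tending to one. By (A.8), $|l_{K+1}|=O_P(\sqrt n)$. Lemma 3.1 then gives $\bar l/\sigma=M_1+o_P(1)$. Hölder's inequality, (2.3) and Theorem 3.1 yield

$$c\le M_2^{3/2}M_4^{-1/2}\le M_1\le\frac8{3\pi}\,\frac{N_1}\sigma .$$

This proves part 1. It also shows that $|l_i|/\bar l$ is of order $\sqrt n$ for $i\le K$, while $|l_{K+1}|/\bar l=O_P(1)$. Parts 2 and 3 follow.

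For part 4, note that $C_n\bar l\le(2-2\varepsilon+o_P(1))\sigma$. By (2.2), $M_{2k}$ is the sum, over the $\kappa_{2k}$ rooted plane trees $T$ with $k$ edges, of

$$\frac1n\sum_{\pi:V(T)\to\{1,\dots,n\}}\ \prod_{\{a,b\}\in E(T)}S_{\pi(a)\pi(b)}.$$

Sidorenko's inequality for trees [19] states that each such term is at least $(n^{-1}\sum_{i,j}S_{ij})^k$, which equals $1$ here. Thus every limit point of $\mu^{(n)}$ has $2k$th moment at least $\kappa_{2k}$ for all $k$. Since $\kappa_{2k}^{1/(2k)}\to2$, it gives positive mass to $\{|x|>2-\varepsilon\}$. By Lemma 3.1, every subsequence has a further subsequence along which $\hat K/n$ is bounded away from zero with probability tending to one. Hence $\hat K\to\infty$ in probability. ∎
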